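# HOW MANY INCOMPLETE ROWS MAKE A COMPLETE ONE? MARKOV BLANKET IMPUTATION IN SPARSE DISCRETE M-GRAPHS WITHOUT SELF-MASKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Markov Blankets can be discovered from incomplete data, but this does not tell us how much data is needed to undo systematic missingness when no row is complete. We study discrete networks on $p$ variables with bounded alphabets, bounded degrees, and local probabilities bounded away from zero. The missingness indicators are leaves of the m-graph, and none is caused by its own variable.

The worst-case cost is governed by a width $w$. For a Bayesian network, this is the size of the largest strongly connected component after each variable is merged with its indicator. Given the m-graph but none of its parameters, our algorithm turns $O(w(n+\log(p/w\varepsilon)))$ incomplete rows into $n$ independent complete rows, up to error $\varepsilon$ in total variation, in time exponential only in $w$. Every statistical guarantee for complete data therefore carries over at this cost.

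The factor $w$ cannot be avoided. Markov networks can require $\Omega(nw)$ rows. Bayesian networks can require $\Omega(nw^{1-\delta})$ rows for any $\delta>0$, with model constants depending on $\delta$. The same factor is needed to impute a single variable well, or to detect a single strong dependence, even if the blankets and the missingness mechanism are known.

## 1 INTRODUCTION

Health records, surveys and biological assays often have thousands of columns, with gaps in most of them. When each entry has a fixed chance of being absent, complete rows become exponentially rare. The difficulty is greatest when data are Missing Not At Random (MNAR) in the sense of Rubin (1976), because the entries that would be needed to correct the bias are themselves missing.

Imputation methods such as MICE (Van Buuren & Groothuis-Oudshoorn, 2011) and MissForest (Stekhoven & Bühlmann, 2012) predict each variable from the others. Liu & Constantinou (2023) proposed to restrict the predictors to the variable's Markov Blanket (MB) in the m-graph of Mohan et al. (2013). They discover the MBs by test-wise deletion, assuming that indicators have no children and that no variable masks itself. Their theory concerns the discovery of the MBs, and their evidence on imputation is empirical. This leaves open whether small MBs make it possible to remove MNAR bias with a small amount of data.

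Under these assumptions and positivity, the joint distribution is identified (Mohan et al., 2013; Nabi et al., 2020). For a fixed graph there are consistent methods for parameter learning (Van den Broeck et al., 2015), weighting (Malinsky et al., 2022; Guo & Nabi, 2026), structure learning (Gain & Shpitser, 2018; Tu et al., 2019) and imputation (Phung et al., 2025). However, consistency for a fixed model says little about high dimensions (Robins & Ritov, 1997). The high-dimensional results we know of concern other mechanisms. Goel et al. (2019) learn Ising models under independent erasures. Ma et al. (2024) and Caramanis et al. (2026) study mean estimation and regression when a fraction of the rows is masked arbitrarily.

This paper measures the cost of missingness for all tasks at once. Following Le Cam's (1964) comparison of experiments, we ask how many incomplete rows are needed to simulate $n$ complete ones. For sparse, positive, discrete models with a known m-graph, and for $n\ge\log p$, we show that $O(nw)$ rows suffice. The width $w$ measures feedback between values and their missingness. There is no threshold on the missing rate or on the strength of the MNAR dependence, which affect only the constant. Without feedback, MNAR costs a constant factor, however large $p$ is.

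We also construct networks in which feedback hides a global bias from the observed entries. They show that the factor $w$ is optimal for Markov networks, and that its exponent cannot be lowered uniformly over sparse Bayesian networks.

Several ingredients are classical. When $w=1$, our method amounts to sequential synthesis from donor rows, as in Reiter (2005). For larger $w$ we use the coding sets of Besag (1974), the expansion of Brook (1964), data augmentation (Tanner & Wong, 1987), and the perfect sampler of Murdoch & Green (1998). Exact sampling from functions of unknown probabilities goes back to Keane & O'Brien (1994), and Morina et al. (2022) treat rational functions by perfect simulation. To our knowledge, the reduction from MNAR rows, its linear cost in $w$, and the lower bounds are new.

## 2 PRELIMINARIES

### 2.1 Bayesian network

Each of the variables $V_1,\dots,V_p$ takes at most $q$ values, one of which is labelled $0$. A Bayesian network assigns to $V_j$ a parent set $pa(j)$ in a directed acyclic graph, and a conditional probability table $\phi_j(v_j,v_{pa(j)})$. The distribution of $V$ is the product of these tables. We do not assume faithfulness.

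### 2.2 Missingness mechanism and feedback

The indicator $R_j$ equals $1$ when $V_j$ is missing and $0$ otherwise. A *complete row* is a draw of $(V,R)$. The corresponding *incomplete row* $X$ shows $R$ and the values $V_j$ with $R_j=0$. Rows are independent. We write $ca(j)$ for the causes of $R_j$, that is, its parents in the m-graph. The first two assumptions are those of Liu & Constantinou (2023).

**Assumption 1.** *Indicators are leaves. Given $V$, they are independent, and $P(R_j=0\mid V)=\pi_j(V_{ca(j)})$.*

**Assumption 2.** *There is no self-masking: $j\notin ca(j)$.*

**Tiers:** An ordered partition $B_1,B_2,\dots$ of the variables is a system of *tiers* if, for every $j\in B_s$, both $pa(j)$ and $ca(j)$ lie in $U_s=B_1\cup\dots\cup B_s$. Its *width* is the size of its largest tier.

To find the narrowest tiers of a Bayesian network, merge each $R_j$ with $V_j$ and list the strongly connected components in topological order. The width is $1$ if data are missing completely at random, or if each $R_j$ depends only on variables that precede $V_j$ in a common topological order. In a longitudinal study where nothing depends on later visits, the width is at most the number of variables per visit.

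The distribution of a tier given the earlier ones is

$$P(v_{B_s}\mid v_{U_{s-1}})\ \propto\ \prod_{j\in B_s}\phi_j(v_j,v_{pa(j)}).\tag{1}$$

We also allow *Markov network tiers*. Here the tiers are part of the model, the $\phi_j$ in (1) are arbitrary positive factors, and $pa$ may have cycles within a tier.

**Assumption 3.** *All $\phi_j$ and $\pi_j$ take values in $[\tau,1]$, where $\tau>0$. Every $pa(j)$ and $ca(j)$ has at most $d$ elements. Every $j$ belongs to at most $d$ of the sets $pa(k)$, $ca(k)$ with $k$ in its own tier.*

The degree conditions hold whenever every node of the m-graph has an MB of size at most $d$. For $w\le p$, let $\mathcal M(p,w)$ be the class of models of either kind that satisfy Assumptions 1–3 with width at most $w$. The letter $C$ denotes constants depending only on $d,q,\tau$. We write TV for total variation distance and KL for Kullback–Leibler divergence.

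## 3 MARKOV BLANKET BASED SYNTHESIS OF COMPLETE ROWS

**Theorem 1.** *Consider a model in $\mathcal M(p,w)$ whose m-graph, tiers and constants $d,q,\tau$ are known, and whose $\phi_j$ and $\pi_j$ are unknown. Let $n\ge1$ and $\varepsilon\in(0,1)$. From*

$$N\ \ge\ C\,w\Big(n+\log\frac{p}{w\varepsilon}\Big)$$

*incomplete rows, Algorithms 1 and 2 produce an output whose distribution is within $\varepsilon$ in TV of that of $n$ independent complete rows. They use $q^w\,\mathrm{poly}(p,N)$ arithmetic operations in expectation.*

The distribution of the output includes the randomness of the data. The algorithms do not learn the joint distribution, which would take order $p$ rows even without missingness.

### 3.1 Independent draws from test-wise deleted rows

Let $j$ lie in the tier $B=B_s$, and put $U=U_s$. We use the MB of $V_j$ in the m-graph restricted to $U$. It has two parts:

- $C_j=\{k\in B: j\in ca(k)\}$ indexes the indicators caused by $V_j$.
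- $M_j$ consists of the other variables that share with $V_j$ a factor $\phi_k$ or $\pi_k$, for some $k\in B$.

Then $|M_j|\le D:=d(d+1)$. On the event $R_{C_j}=0$,

$$P(V_j=x\mid V_{U\setminus j},R_U)=\theta_j(x\mid V_{M_j}),\tag{2}$$

where $\theta_j$ is proportional, as a function of $v_j$, to $g_B=\prod_{k\in B}\phi_k\pi_k$. At most $d+1$ factors involve $v_j$, so $\theta_j\ge a:=\tau^{d+1}/q$.

A *value cell* is a pair $(j,u)$, where $u$ is a configuration of $M_j$. Its distribution is $\theta_j(\cdot\mid u)$. A *response cell* is a pair $(j,u)$, where $u$ is a configuration of $ca(j)$. Its distribution is that of $R_j$ given $V_{ca(j)}=u$.

> **Algorithm 1** Donor lists by test-wise deletion
>
> 1. Join two variables of the same tier if one belongs to the set $M$ or $ca$ of the other. This graph has degree at most $D+2d$. Colour it properly with $\chi=D+2d+1$ colours.
> 2. Split the rows into $2\chi$ equal batches, with one value batch and one response batch per colour.
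> 3. For each value cell $(j,u)$, scan the value batch of the colour of $j$. List $V_j$ from the rows in which $\{j\}\cup M_j\cup C_j$ is observed and $V_{M_j}=u$.
> 4. For each response cell $(j,u)$, scan the response batch of the colour of $j$. List $R_j$ from the rows in which $ca(j)$ is observed and $V_{ca(j)}=u$.

One row may donate to order $p$ lists. The next result shows that this reuse creates no dependence.

**Proposition 1.** *Extend each list to an infinite sequence by appending fresh draws from the distribution of its cell. Then all entries of all sequences are independent, and each has the distribution of its cell. Each row of the relevant batch donates to a given list with probability at least $a^{2D+d+1}$.*

Appendix A contains the proof.

### 3.2 Sampling a tier exactly

Fix the values of the tiers before $B$, and let $\mu$ be the distribution (1) of $v=v_B$. Order $B$. Let $u_j(v)$ be the configuration of $M_j$ obtained by resetting the members of $B$ after $j$ to $0$. Changing one coordinate of $g_B$ at a time, and then dividing by the $\pi_j$, gives

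$$\mu(v)\ \propto\ \prod_{j\in B}\frac{\theta_j(v_j\mid u_j(v))}{\theta_j(0\mid u_j(v))\;\pi_j(v_{ca(j)})}\ =\ \prod_e\theta_e^{A_e(v)}.\tag{3}$$

Here $e$ ranges over the outcomes of the cells of $B$, and $\theta_e$ is the probability of $e$ within its cell. The vector $A(v)$ is known. Its entries lie in $\{-1,0,1\}$, and at most $3|B|$ of them are nonzero. Call an outcome *regular* unless it is the outcome $R_j=1$ of a response cell. Regular outcomes have $\theta_e\ge a$, and $A(v)$ vanishes on all others.

Substituting estimates into (3) would introduce a bias that accumulates over the tiers. We avoid this by adding the current synthetic configuration to the counts before resampling it.

Put $m=48|B|q^{D+1}/a$. A *round* reads an independent Poisson$(m)$ number of unused entries from each list of $B$, and records the count $K_e$ of every outcome. The round is *good* if $K_e\ge24|B|$ for every regular $e$. Let $f_e(i)=m^{K_e+i}/(K_e+i)!$, taken to be zero if $K_e+i<0$. Define distributions in $v'$ by

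$$k_K(v,v')\propto\prod_e f_e\big(A_e(v)-A_e(v')\big),\qquad \nu_K(v')\propto\prod_e f_e\big(-A_e(v')\big).$$

The first has positive weight at $v'=v$. The second is used only in good rounds, where all its weights are positive.

> **Algorithm 2** Synthesis of a complete row (run $n$ times)
>
> For each tier $B$, in order:
>
> 1. Play rounds, tossing a fair coin in each, until a good round has heads.
> 2. Draw $v$ from $\nu_K$, using the counts of that last round.
> 3. Visit the preceding rounds in reverse order. Redraw $v$ from $2k_K(v,\cdot)-\nu_K$ in a good round, and from $k_K(v,\cdot)$ otherwise.
> 4. Set $\tilde V_B=v$. For $j\in B$, let $\tilde R_j$ be the next unused entry of the response cell $(j,\tilde V_{ca(j)})$.
>
> If a list runs out, stop and return arbitrary rows.

**Proposition 2.** *In a good round, $2k_K(v,\cdot)-\nu_K$ is a probability distribution. With the infinite sequences of Proposition 1, each round ends Step 1 with probability at least $1/4$, and the result of Step 3 has distribution exactly $\mu$.*

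Appendix B proves Proposition 2 and deduces Theorem 1.

### 3.3 Imputation and unknown blankets

Any procedure designed for complete data can be run on the synthetic rows, and its failure probability increases by at most $\varepsilon$. These rows contain both the missingness pattern and the values behind it. Imputation therefore becomes ordinary supervised learning.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal F$ be a finite family of imputers for $V_i$, each of which may read the whole incomplete row. Let $L(f)=P(R_i=1,\ f(X)\ne V_i)$ and $\eta\in(0,1)$. From*

$$Cw\Big(\eta^{-2}\log\frac{2|\mathcal F|}{\varepsilon}+\log\frac{p}{w\varepsilon}\Big)$$

*incomplete rows, one can select $\hat f$ such that $L(\hat f)\le\min_{\mathcal F}L+\eta$ with probability at least $1-2\varepsilon$.*

*Proof.* Minimise the empirical loss on $n=\lceil2\eta^{-2}\log(2|\mathcal F|/\varepsilon)\rceil$ synthetic rows. For true complete rows, Hoeffding's inequality puts every empirical loss within $\eta/2$ of its mean, except with probability $\varepsilon$. Theorem 1 adds another $\varepsilon$. ∎

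For example, for fixed $k$, the best imputer that reads $k$ of the $p$ columns can be matched within $\eta$ from $O(w\eta^{-2}\log p)$ rows.

The MBs need not be supplied if their effects are detectable. Call the model *$\beta$-separated* if every variable on which $\pi_j$ or $\theta_j$ depends can change an entry of that table by at least $\beta$, for some setting of the other arguments.

**Proposition 3.** *For a $\beta$-separated model in $\mathcal M(p,w)$ with known tiers and constants, Theorem 1 holds without knowledge of the m-graph, with error $2\varepsilon$. This takes $C\beta^{-2}\log(2p/\varepsilon)$ further rows and a search over $p^{O(d^2)}$ sets.*

Appendix C contains the proof.

## 4 WORST-CASE NETWORKS

By Proposition 1, every local table can be estimated to constant accuracy from $O(\log p)$ rows, whatever the width. One might therefore expect the factor $w$ to be an artefact of the method. This section shows that it is not.

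### 4.1 A mechanism that hides long-range dependence

Take a graph $H$ with $s$ vertices, maximum degree $\Delta$ and a marked vertex $r$. Fix $\lambda\in[1/2,1)$ and $h\in(0,1/2]$.

**Spins:** All spins take values $\pm1$. Give each vertex $j$ a *core* spin $x_j$. Replace each edge $jk$ by a path of three *links*,

$$x_j - z_{jk} - z_{kj} - x_k,$$

and attach a path of two links, $x_r-y-y'$, to the marked vertex. For a link $\ell$, let $u_\ell$ be the product of its two spins.

**Variables:** The variable $V_j$ consists of $x_j$ and the spins $z_{jk}$. The variable $V_r$ also contains $y$ and $y'$. There are two further $\pm1$-valued variables, $W$ and $W'$. The two models are

$$P^\pm\ \propto\ \prod_\ell(1+\lambda u_\ell)\ \prod_j(1\pm hx_j)\ \psi(W,W'\mid y'),$$

where $\psi$ is the conditional distribution

$$\psi(\xi,\xi'\mid y')=\frac14\Big[1+\frac{(\xi+\xi')y'}{8}+\xi\xi'\Big(\frac{y'-\sigma}{8}+\frac{\sigma^2}{64}\Big)\Big],\qquad\sigma=E^+y'.$$

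Summing out $W$ and $W'$ removes $\psi$, so the definition of $\sigma$ is not circular. Also $\psi>1/10$. The cores follow an Ising model on $H$ with edge factors $1+\lambda^3x_jx_k$ and vertex factors $1\pm hx_j$, and $\sigma=\lambda^2E^+x_r$.

**Missingness:** For a vertex $j$, let $\mathcal L_j$ consist of the links $z_{kj}-x_k$, over the neighbours $k$ of $j$. Let $\mathcal L_W=\{x_r-y\}$ and $\mathcal L_{W'}=\{y-y'\}$. These sets are disjoint. In both models, each variable $i$ is observed with probability

$$\pi_i=\frac12\prod_{\ell\in\mathcal L_i}\frac{1-\lambda}{1+\lambda u_\ell}\ \le\ \frac12 .$$

Every link of $\mathcal L_i$ lies inside a variable other than $i$, so there is no self-masking. The event that $i$ is observed cancels the factors of exactly these links.

**Proposition 4.** *The models $P^\pm$ satisfy Assumptions 1–3 with one tier of size $s+2$, a common m-graph, and constants depending only on $\Delta$ and $\lambda$. If $H$ is a tree, they are Bayesian networks. The pattern $R$ has the same distribution in both. Conditionally on any pattern, the KL divergence between the two distributions of $X$ is at most $3sh^2$.*

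Thus the observed entries reveal the sign of the bias no better than $s$ independent coins of bias $h$. In the complete data, the interactions can amplify a far smaller bias until it almost determines $x_r$.

### 4.2 Results

**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $d,q,\tau,c,w_0$ such that the following hold for all $p\ge w\ge w_0$, over the Bayesian networks in $\mathcal M(p,w)$. They hold even for procedures that are given the m-graph, the tiers and all the $\pi_j$.*

*(a) For every $n\ge1$, an algorithm that returns $n$ complete rows within $1/4$ in TV under every such network needs $N\ge c\,n\,w^{1-\delta}$.*

*(b) There are two networks and a $\pm1$-valued function $x_r$ of one variable $V_r$ with the following property. In each network, some constant guess of $x_r$ has error probability at most $0.04$ given $R_r=1$. Yet every imputer that sees at most $c\,w^{1-\delta}$ training rows, and the observed part of the new row, has error probability at least $0.4$ given $R_r=1$ in one of them.*

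*(c) Two $\pm1$-valued variables are independent in the first of these networks, and have covariance at most $-1/20$ in the second. For any test between the networks based on at most $c\,w^{1-\delta}$ rows, the two error probabilities sum to at least $0.9$.*

*If Markov network tiers are allowed, all three statements hold with $\delta=0$ and absolute constants.*

Appendix D proves Proposition 4 and Theorem 2.

In the Bayesian networks of part (c), the two variables are the parents of $V_r$, and the question is whether the edge between them can be deleted. A constant number of complete rows would answer it. Taking $w=p$ shows that deciding on one strong edge from incomplete data can require nearly $p$ rows.

Finally, Theorem 1 must contain a logarithmic term.

**Proposition 5.** *Consider $p$ independent bits with unknown means in $[1/4,3/4]$, each missing independently with probability $1/2$. Returning one complete row within $1/4$ in TV, for all such means, requires $N=\Omega(\log p)$.*

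Appendix E contains the proof.

## 5 CONCLUSION

For sparse, positive, discrete models under Assumptions 1 and 2, with a known m-graph, Markov Blankets suffice to reduce inference from incomplete data to inference from complete data. Once $n\ge\log(2p/w)$, each complete row costs $O(w)$ incomplete ones. For suitable fixed model constants, this is the exact worst-case order when Markov network tiers are allowed. Small blankets alone do not keep the cost low: feedback can make a single variable hard to impute although every blanket is known.

Three questions remain. For Bayesian networks with fixed constants, our bounds leave the exponent of $w$ between $1-\delta$ and $1$. The lower bounds are worst-case, and particular graphs of large width may be much easier. Lastly, our algorithm needs the tiers as input and takes time exponential in $w$, and we do not know whether either requirement can be removed.

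## A PROOF OF PROPOSITION 1

Fix the tier $B=B_s$. The sequences of earlier tiers are determined by the columns $(V_{U_{s-1}},R_{U_{s-1}})$ and by their own appended draws. Condition on all of these, including the unobserved values. Later tiers are integrated out, and the rows remain independent.

In the value batch of colour $c$, condition further on $R_B$ and on the variables of $B$ whose colour is not $c$. No variable of colour $c$ has another such variable of $B$ in its set $M_j$. Hence the donor rows of all value cells in this batch are now fixed.

Suppose a row donates to $(j,u)$. By (2), the distribution of its $V_j$, given all its other entries in $(V_U,R_U)$, is $\theta_j(\cdot\mid u)$. This does not depend on any entry that is still random. Each donated entry is therefore independent of all the others jointly, and has the required distribution.

In the response batch of colour $c$, condition instead on $V_B$ and on the indicators of $B$ whose colour is not $c$. The colouring and Assumption 2 ensure that this fixes the donor rows. By Assumption 1, the donated indicators are independent and have the required distributions.

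The sequences of $B$ thus have the claimed product distribution for every value of the conditioning. Induction over the tiers proves the first statement.

For the second, (1) and Assumption 3 show that each value of $V_j$ has probability at least $a$, given the earlier tiers and the rest of its own tier. Applying the chain rule in tier order gives $P(V_I=u)\ge a^{|I|}$ for every set $I$. Since $\pi_j\ge a$,

$$P(V_I=u,\ R_J=0)\ \ge\ a^{|I|+|J|}\tag{4}$$

for all sets $I$ and $J$. Each donor event has $|I|\le D$ and $|J|\le D+d+1$. ∎

## B PROOFS OF PROPOSITION 2 AND THEOREM 1

We use two standard tail bounds. A binomial or Poisson variable of mean $z$ is at most $z/2$ with probability at most $e^{-z/8}$. A Poisson variable of mean $z$ exceeds $2z+t$ with probability at most $e^{-t}$.

**Invariance.** The counts of a round are independent, with $K_e\sim\mathrm{Poisson}(m\theta_e)$. Suppose $v\sim\mu$ is independent of them, and put $T=K+A(v)$. By (3),

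$$P(v,T)=\mu(v)\prod_e e^{-m\theta_e}\frac{(m\theta_e)^{T_e-A_e(v)}}{(T_e-A_e(v))!}=c(T)\prod_e\frac{m^{T_e-A_e(v)}}{(T_e-A_e(v))!},$$

where $c(T)$ does not depend on $v$. The unknown probabilities thus cancel from the distribution of $v$ given $T$. Drawing from $k_K(v,\cdot)$ is the same as forming $T$ and then drawing from this conditional distribution. Hence $\mu$ is invariant for the kernel $\bar k=E\,k_K$.

**Minorisation.** Consider a good round and a regular outcome $e$. For $i,i'\in\{-1,0,1\}$,

$$\frac{f_e(i-i')f_e(0)}{f_e(i)f_e(-i')}=\frac{(K_e+i)!\,(K_e-i')!}{K_e!\,(K_e+i-i')!}.$$

This ratio equals $1$ if $ii'=0$. Otherwise it is one of

$$\frac{K_e+1}{K_e},\qquad\frac{K_e+1}{K_e+2},\qquad\frac{K_e-1}{K_e},$$

so its logarithm has absolute value at most $2/K_e\le1/(12|B|)$.

At most $3|B|$ entries of $A(v)$ are nonzero. Therefore, up to a factor depending only on $v$ and $K$, the weight defining $k_K(v,v')$ lies between $e^{-1/4}$ and $e^{1/4}$ times the weight defining $\nu_K(v')$. After normalisation,

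$$k_K(v,v')\ge e^{-1/2}\nu_K(v')\ge\tfrac12\nu_K(v').$$

This proves the first claim of Proposition 2.

**Stopping.** Put $z=|B|q^{D+1}\ge1$. There are at most $2z$ regular outcomes, and each has mean count at least $48z$. A round is therefore not good with probability at most $2ze^{-6z}\le1/2$. Its stopping probability $\rho$ is at least $1/4$.

**Exactness.** Define

$$\bar\nu=\tfrac12E[\mathbf 1_{\rm good}\,\nu_K],\qquad Q(v,v')=\bar k(v,v')-\bar\nu(v').$$

The measure $\bar\nu$ has mass $\rho$, and $Q$ is nonnegative with row sums $1-\rho$. A round that does not stop contributes the sub-probability kernel

$$E\big[\mathbf 1_{\rm not\ good}\,k_K+\tfrac12\mathbf 1_{\rm good}\,(2k_K-\nu_K)\big]=Q.$$

Since the rounds are independent, Step 3 returns the distribution $\sum_{i\ge0}\bar\nu Q^i$. On the other hand, invariance gives $\mu=\bar\nu+\mu Q$. Iterating this identity shows that $\mu$ equals the same sum, because $\mu Q^i$ has mass $(1-\rho)^i\to0$. This proves Proposition 2. ∎

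**Proof of Theorem 1.** Run Algorithm 2 on the infinite sequences. By Proposition 1, each newly read entry is independent of everything read before. By Proposition 2 and induction over tiers and rows, the output is exactly $n$ independent complete rows. The real run agrees with this one unless a list runs out. We exclude three events.

1. For a tier $B$, put $t_B=\log(3p/(\varepsilon|B|))$ and $n_B=\lceil32(n+t_B)\rceil$. The first $n_B$ rounds of $B$ contain fewer than $n$ stops with probability at most $e^{-t_B}$. These probabilities sum to $\varepsilon/3$ over the tiers.

2. There are at most $2pq^D$ lists. Put $t=\log(6pq^D/\varepsilon)$. Except with total probability $\varepsilon/3$, the first $n_B$ rounds read at most $2n_Bm+t$ entries from every list of every tier $B$. Step 4 reads at most $n$ more from each list.

3. Let $\Lambda$ be the largest value of $n+2n_Bm+t$ over the tiers. Suppose each batch has at least $8\Lambda a^{-(2D+d+1)}$ rows. By Proposition 1, a given list has fewer than $\Lambda$ entries with probability at most $e^{-\Lambda}\le e^{-t}$. The total is again at most $\varepsilon/3$.

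It remains to bound $\Lambda$. We have $m\le C|B|$, and the function $z\mapsto z(1+\log(3p/(\varepsilon z)))$ increases on $[1,p]$. Also $t\le C+w+\log(p/(w\varepsilon))$. Hence

$$\Lambda\le Cw\Big(n+\log\frac p{w\varepsilon}\Big),$$

and $2\chi$ batches of the stated size give the claimed $N$.

Each draw in Steps 2 and 3 can be made by enumerating at most $q^w$ configurations. The expected number of rounds is at most $4np$, which gives the operation count. ∎

## C PROOF OF PROPOSITION 3

Shrink $ca(j)$ to the variables on which $\pi_j$ actually depends. Define $C_j$ from these sets, and shrink $M_j$ to the variables on which $\theta_j$ actually depends. Equations (2) and (3) and the degree bounds remain valid, so Appendices A and B still apply. It suffices to recover these sets from separate rows.

For all $I,J\subseteq U\setminus\{j\}$ of size at most $D$, estimate

$$P(R_j=0\mid V_{I\cup J}=u,\ R_{I\cup J}=0)$$

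by its empirical frequency. Accept $I$ if, for every $J$, the estimates at any two configurations that agree on $I$ differ by at most $\beta/2$.

Suppose all estimates are accurate to within $\beta/5$. Whenever $I\cup J\supseteq ca(j)$, the displayed probability equals $\pi_j(u_{ca(j)})$. Thus $I$ is accepted if it contains $ca(j)$. If $I$ omits some $k\in ca(j)$, take $J=ca(j)$. Two configurations differing only at $k$ then have estimates at least $3\beta/5$ apart, so $I$ is rejected. The smallest accepted set is therefore $ca(j)$.

This determines every $C_j$. Apply the same rule, for all values $x$ simultaneously, to

$$P(V_j=x\mid V_{I\cup J}=u,\ R_{I\cup J\cup C_j\cup\{j\}}=0).$$

By (2), this equals $\theta_j(x\mid u_{M_j})$ whenever $I\cup J\supseteq M_j$. The same argument recovers $M_j$.

By (4), every conditioning event has probability at least $a^{4D+d+1}$. At most $Cp^{2D+1}$ probabilities are involved. Chernoff's bound for the numbers of usable rows, Hoeffding's inequality for the frequencies, and a union bound give the required accuracy from $C\beta^{-2}\log(2p/\varepsilon)$ rows, except with probability $\varepsilon$. ∎

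## D PROOFS OF PROPOSITION 4 AND THEOREM 2

### D.1 Proof of Proposition 4

**Model conditions.** Each variable has at most $2^{\Delta+3}$ values. It enters a bounded number of factors, each with a bounded ratio between its largest and smallest values. Assigning each factor to one of its variables, and rescaling, gives (1) and the conditions on $\phi_j$ in Assumption 3. Each $\pi_i$ depends only on neighbouring variables and is bounded below.

If $H$ is a tree, direct its edges away from $r$, and add $W\to W'$, $W\to V_r$ and $W'\to V_r$. Summing out variables from the leaves shows that both distributions factorise over this directed acyclic graph. Each entry of a conditional probability table is an average of full conditional probabilities. These are bounded below by a constant depending only on $\Delta$ and $\lambda$.

**Patterns.** Sum out $W$ and $W'$, and reverse all spins. This exchanges $h$ with $-h$ and preserves every $u_\ell$. So $P^+$ and $P^-$ have the same normalising constant and the same distribution of $R$.

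**Divergence.** Fix a pattern, and let $S$ be its set of observed variables. Delete the links in $\bigcup_{i\in S}\mathcal L_i$. In the joint probability of the spins and this pattern, the factors of the deleted links cancel against $\prod_{i\in S}\pi_i$. Since the sets $\mathcal L_i$ are disjoint, the factors $1-\pi_i$ with $i\notin S$ involve only retained links. The joint probability is therefore

$$G\cdot\psi(W,W'\mid y')\prod_j(1\pm hx_j),$$

where $G$ is the same in both models, and is unchanged when any connected component of the retained links is reversed. These components have two properties.

1. *The component of an observed core contains no other core.* Every route from $x_j$ to another core uses a link of $\mathcal L_j$.

2. *The component of a missing core contains only missing spins, and contains $y'$ only if $W$ and $W'$ are both missing.* From a missing $x_k$, the first link towards an observed neighbour $j$ belongs to $\mathcal L_j$, and so is deleted. The path towards a missing neighbour contains only missing spins. The spins $y$ and $y'$ can be reached only through $x_r$, and belong to the same variable as $x_r$. Reaching $y'$ uses both $\mathcal L_W$ and $\mathcal L_{W'}$.

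Now compute $P^\pm(X)$ by summing over the missing values. If $W$ and $W'$ are both missing, sum them out first, which removes $\psi$. Then reverse all components that contain missing cores. By property 2, this preserves $X$, $G$ and any remaining factor $\psi$. Hence the sum does not depend on the sign of $h$ at the missing cores, and

$$\log\frac{P^+(X)}{P^-(X)}=2\operatorname{artanh}(h)\sum_{\text{observed cores}}x_j .$$

Next, sum out $W$ and $W'$, and reverse the component of one observed core $x_j$. By property 1, only the factor $1+hx_j$ changes. Thus $E^+[x_j\mid R]=h$. The conditional KL divergence is at most $2sh\operatorname{artanh}(h)\le3sh^2$. ∎

### D.2 Amplifying the bias

We claim that for every $\eta\in(0,0.96]$ and all large $w$, one can choose $H$, $r$ and $h$ such that

$$s+2\le w,\qquad E^+x_r\ge\eta,\qquad sh^2\le C_\delta\,\eta^2\,w^{-(1-\delta)}.\tag{5}$$

Here $\Delta$, $\lambda$ and the threshold on $w$ depend only on $\delta$. The graph is a tree when $\delta>0$.

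**Trees, for $\delta>0$.** Take $\lambda=1/2$ and an integer $b\ge256^{1/\delta}$. Let $H$ be the complete $b$-ary tree of depth $L$ with root $r$, where $L\ge1$ is the largest integer with $2b^L+2\le w$. Then $s\le2b^L$. Set $h=\frac\eta2(16/b)^{L-1}$.

Let $\kappa_i$ be the mean root spin in the Ising model on such a tree of depth $i$. Then $\kappa_0=h$, and the usual recursion over the children gives

$$\kappa_{i+1}=\tanh\big(\operatorname{artanh}h+b\operatorname{artanh}(\kappa_i/8)\big)\ge\tanh(b\kappa_i/8)\ge\min\{b\kappa_i/16,\ 1/2\}.$$

Hence $\kappa_{L-1}\ge\eta/2$, and $\kappa_L\ge\tanh(16\eta)\ge\eta$. Moreover,

$$sh^2\le\frac{b\eta^2}2\Big(\frac{256}b\Big)^{L-1}\le\frac{b\eta^2}2\,b^{-(1-\delta)(L-1)}.$$

Since $2b^{L+1}+2>w$, this proves (5).

**Expanders, for $\delta=0$.** We use the following known fact (Bollobás, 1988). There are $\Delta$ and $c_0>0$ such that, for every large even $s$, some $\Delta$-regular graph on $s$ vertices has at least $c_0k$ edges leaving each set of $k\le s/2$ vertices.

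Take such a graph with $s\in\{w-3,w-2\}$, and set $h=4\eta/s$. Choose $\lambda\in[1/2,1)$ so that

$$\Big(\frac{1-\lambda^3}{1+\lambda^3}\Big)^{c_0/100}\le\frac14 .$$

Write $\Sigma=\sum_jx_j$. A configuration with $|\Sigma|<0.98s$ has at least $c_0s/100$ disagreeing edges. Its weight is then at most $4^{-s}$ times that of the all-plus configuration. Such configurations have total probability at most $2^{-s}$. Pairing each configuration with its reversal gives

$$E^+\Sigma=E^+\big[|\Sigma|\tanh(|\Sigma|\operatorname{artanh}h)\big]\ge0.98s(1-2^{-s})\tanh(3.92\eta).$$

For large $s$, some vertex $r$ therefore has $E^+x_r\ge0.97\tanh(3.92\eta)$. This is at least $\eta$ at $\eta=0.96$, and hence on all of $(0,0.96]$ by concavity. Finally, $sh^2=16\eta^2/s$, which proves (5).

### D.3 Proof of Theorem 2

Pad the models with independent, fully observed fair bits, each in its own tier, until there are $p$ variables. By symmetry, $E^-x_r=-E^+x_r$. Proposition 4, (5) and Pinsker's inequality show that the two distributions of $N$ incomplete rows are at TV distance at most

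$$C'_\delta\,\eta\,\sqrt{N/w^{1-\delta}}.\tag{6}$$

This remains true when one of the rows is conditioned on $R_r=1$.

(a) Take $\eta=\min\{0.96,\ 3/\sqrt n\}$. From $n$ complete rows, the models can be told apart with error probability at most $0.02$ under each. If $\eta=0.96$, use $x_r$ in the first row. Otherwise use the sign of its average, whose error probability is at most $e^{-9/2}$ by Hoeffding's inequality.

The two distributions of $n$ complete rows are thus at TV distance at least $0.96$. The outputs of an algorithm that is within $1/4$ of each are at distance at least $0.46$, and so are its inputs. By (6), $N\ge c\,n\,w^{1-\delta}$.

(b) Take $\eta=0.96$. Under $P^+$, we have $x_r=-1$ with probability at most $0.02$, and symmetrically under $P^-$. Since $P(R_r=1)\ge1/2$, the appropriate constant guess has conditional error at most $0.04$.

Choose $c$ small and $w_0$ large, so that (6) is at most $0.1$ for $c\,w^{1-\delta}+1$ rows. Given $R_r=1$, the probability that an imputer answers $-1$ under $P^+$ and the probability that it answers $+1$ under $P^-$ sum to at least $0.9$. One of them is at least $0.45$. In that model, the imputation error is at least $0.45-0.04>0.4$.

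(c) Use the same two models. From the definition of $\psi$,

$$EW=EW'=\frac{Ey'}8,\qquad E[WW']=\frac{Ey'-\sigma}8+\frac{\sigma^2}{64}.$$

Under $P^+$ we have $Ey'=\sigma$. The covariance is then zero, so the two binary variables are independent. Under $P^-$ we have $Ey'=-\sigma$, so the covariance is $-\sigma/4$. Since $\sigma=\lambda^2E^+x_r\ge0.24$, this is below $-1/20$. The bound on tests holds because (6) is at most $0.1$. ∎

## E PROOF OF PROPOSITION 5

Suppose an algorithm succeeds with $N\ge1$ rows. Draw the means $z_1,\dots,z_p$ independently and uniformly from the grid $\{1/4+i/(2N):0\le i\le N\}$. Let $\mathbf S$ be the joint distribution of the means and the synthetic bits $\tilde V$. Let $\mathbf T$ be that of the means and a true row. Then $\mathrm{TV}(\mathbf S,\mathbf T)\le1/4$. Probabilities below refer to the experiment that runs the algorithm.

**One column.** Fix a history $f=(z_i,\tilde V_i)_{i<j}$ of positive probability. For a possible value $o$ of the $j$th data column, define

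$$k(o,y)=P(f,\ \tilde V_j=y\mid o)/P(f).$$

Given $o$, the pair $(f,\tilde V_j)$ is independent of $z_j$. Hence

$$P(z_j=z,\ \tilde V_j=y\mid f)=\frac{g_y(z)}{N+1},\qquad g_y(z)=\sum_oP_z(o)\,k(o,y).$$

Each $g_y$ is a polynomial of degree at most $N$, and every term of the sum is nonnegative on $[0,1]$. The entirely missing column has probability $2^{-N}$ for every $z$. If $\alpha_j$ denotes its probability given $f$, then

$$g_1(0)+g_0(1)\ge\alpha_j.$$

The corresponding polynomials for $\mathbf T$ are $z$ and $1-z$, which vanish at $0$ and $1$ respectively. At these two points, each Lagrange basis polynomial of the grid has absolute value at most $(3N)^N/N!\le9^N$. If $\Delta_j$ is the TV distance between the conditional distributions of $(z_j,\tilde V_j)$ under $\mathbf S$ and $\mathbf T$, interpolation gives

$$\alpha_j\le2(N+1)9^N\Delta_j\le2\cdot18^N\Delta_j.$$

Write $1-\gamma_j$ for the Hellinger affinity of these conditional distributions. Then

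$$\gamma_j\ge\frac{\Delta_j^2}2\ge\frac{\alpha_j^2}{8\cdot18^{2N}}.$$

**All columns.** Let $Y=\mathbf T/\mathbf S$ be the likelihood ratio at the realised sequence. Taking conditional expectations one column at a time gives $E[\sqrt Y\prod_j(1-\gamma_j)^{-1}]=1$. Consequently,

$$P\Big(Y\ge\tfrac14,\ \sum_j\gamma_j>3\Big)\le2e^{-3}<\tfrac16 .$$

The TV bound gives $P(Y<1/4)\le1/3$. So the event $\mathcal E=\{\sum_j\gamma_j\le3\}$ has probability at least $1/2$. On $\mathcal E$, the Cauchy–Schwarz inequality gives

$$\sum_j\alpha_j\le t:=5\cdot18^N\sqrt p.$$

Let $J$ count the entirely missing columns. Since $\alpha_1,\dots,\alpha_j$ are determined by the history before column $j$,

$$E[J\mathbf 1_{\mathcal E}]\le\sum_jE\big[\alpha_j\mathbf 1\{\alpha_1+\dots+\alpha_j\le t\}\big]\le t.$$

The variable $J$ is binomial with mean $p2^{-N}$. If this mean is at least $16$, Chebyshev's inequality shows that $J$ is at least half its mean with probability at least $3/4$. Then $E[J\mathbf 1_{\mathcal E}]\ge p2^{-N}/8$, and so $\sqrt p\le40\cdot36^N$. Otherwise $p<16\cdot2^N$. In both cases $N=\Omega(\log p)$. ∎
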